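# Compressed Sensing with Hidden Erasures in the Measurement Matrix: A Tight Quadratic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing recovers every nearly $k$-sparse vector in $\mathbb R^n$ from $O(k\log(n/k))$ linear measurements, provided that the decoder knows the measurement matrix. Cheraghchi, Hormati, Karbasi and Vetterli studied measurements in which each matrix entry takes effect only with probability $p$, unknown to the decoder. They solved the boolean version by group testing, with a number of measurements quadratic in $k$. We show that a quadratic cost is unavoidable even for arbitrary real matrices with outcomes of infinite precision.

For every fixed $0<p<1$ and $k^3\le n\le 2^k$, the optimal number of measurements for $\ell_1/\ell_1$ recovery of all signals, with any fixed approximation factor $C>1$, is $\Theta(k^2\log n/\log^2k)$. It is achieved with a polynomial-time decoder. We also determine the optimal order for all larger $C$, which becomes linear in $k$ only when $C$ is exponential in $k$. Up to logarithmic factors, rare erasures cost $k+(1-p)k^2$ measurements. Finally, universal recovery of boolean signals needs a nearly quadratic number of measurements under every additive pooled assay with outcomes of polylogarithmically many bits.

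## I. Introduction

Consider a large population in which a few people carry a high viral load and the others carry little or none. Agents are sent into the population, and each collects a weighted mixture of samples from the people he meets. If every contact succeeds, estimating the loads is the compressed sensing problem. For $n$ people, of whom $k$ carry most of the load, $\Theta(k\log(n/k))$ agents are necessary and sufficient [3], [4], [5].

Now suppose that a contact may fail without anyone noticing. The decoder then knows the intended measurement matrix but not the one that was applied. Cheraghchi, Hormati, Karbasi and Vetterli [1] called such measurements *probabilistic*. They treated boolean signals and outcomes, and showed that $O(k^2\log n)$ agents identify every set of $k$ infected people when contacts succeed with a fixed probability (see also [2]).

For boolean tests the factor $k^2$ is expected, since $\Omega(k^2\log n/\log k)$ tests are needed even when no contact fails [6], [7]. Linear measurements ordinarily escape this bound. It is therefore natural to ask whether the quadratic cost comes from the group testing solution or from the problem itself.

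We show that it comes from the problem. Any constant rate of failed contacts, however small, takes away the advantage of compressed sensing over group testing, apart from logarithmic factors. We determine the optimal number of measurements up to a constant factor.

## II. Problem Setting and Summary of the Results

The signal is a vector $x\in\mathbb R^n$. We write $\sigma(x)$ for the $\ell_1$ norm of $x$ after deleting its $k$ entries of largest magnitude. The designer chooses any *contact matrix* $A\in\mathbb R^{m\times n}$. The *pattern* $B\in\{0,1\}^{m\times n}$ has independent entries, each equal to $1$ with probability $p$. The *sampling matrix* is the entrywise product $M=A\circ B$, and the outcome is $y=Mx$.

A decoder is a measurable map $y\mapsto\hat x$. It may depend on $A$ and the parameters, but not on $B$. We ask for the usual guarantee

$$\|\hat x-x\|_1\le C\,\sigma(x). \tag{1}$$

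In particular, $k$-sparse signals must be recovered exactly. A pattern is *good* if (1) holds under it for all $x$. Let $m^*$ be the least $m$ for which some contact matrix and decoder make $B$ good with probability at least $2/3$.

**Example 1.** Let
$$A=\begin{pmatrix}1&2&0\\1&0&4\end{pmatrix},\qquad x=(4,2,1)^\top,\qquad x'=(0,2,1)^\top .$$
If the entries $2$ and $4$ are erased, then $x$ produces $y=(4,4)^\top$. If nothing is erased, $x'$ produces the same outcome. The last two people have the same loads in both signals, yet together they hide the first.

Our main result is the following.

**Theorem 2.** *Fix $p\in(0,1)$ and $\varepsilon>0$. Let $k^3\le n\le2^k$, $C\ge1+\varepsilon$ and $L:=\log(Ck)$. Then*
$$m^*=\Theta\!\left(k\Big(1+\frac kL\Big)\Big(1+\frac{\log n}{L}\Big)\right),$$
*with constants depending only on $p$ and $\varepsilon$. For constant $C$ this is $\Theta(k^2\log n/\log^2k)$, and it is attained with a polynomial-time decoder.*

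The formula has a simple reading. As in Example 1, one coordinate can imitate another, and it can do so in about $1+(\log n)/L$ rows at once. Each coordinate thus needs about $k(1+(\log n)/L)$ informative rows. A single row can be informative about only $O(L)$ of the $k$ large coordinates.

The upper bound is proved in Sections III and IV, and the lower bound in Section VI. We also prove four complementary results.

- For $1/2\le p\le1$ and a large constant $C$, $m^*$ equals $(k+(1-p)k^2)\log n$ up to a factor $O(\log^2k)$ (Theorems 11 and 15).
- The explicit group testing matrix used in [1] solves the real-valued problem, and is optimal up to a factor $O(\log n)$ for constant $C$ (Theorem 12).
- A fixed matrix needs $\Omega(k^2/L^2)$ rows even if (1) only has to hold with probability $2/3$ for each signal separately (Theorem 16).
- For boolean signals and $n\ge k^5$, universal recovery with any additive pooled assay with $b$-bit outcomes needs $\Omega(k^2/(b^2\log^3k))$ agents (Theorem 19).

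Sparse recovery with an uncertain matrix was studied by Herman and Strohmer [8], Rosenbaum and Tsybakov [9], and Loh and Wainwright [10]. Their error bounds grow with the size of the signal, so they do not give (1). Methods that tolerate a fraction of corrupted outcomes [11] do not apply, because here almost every outcome of a dense matrix is corrupted.

The closest models are those of Hahn-Klimroth and Kaaser [12] and of Li, Sangwan, Li and Mazumdar [13]. They recover one boolean signal from $O(k\log n)$ counts with random erasures, using an independent random matrix. Corresponding results for boolean outcomes are in [2], [14], [15]. Without erasures, a quadratic lower bound is known for the stronger requirement that every coordinate have error $O(\sigma(x)/k)$; see [16]. We know of no earlier lower bound for (1) under erasures beyond the classical one.

*Remark:* Logarithms are natural unless a base is shown, $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$. We assume $k^3\le n\le2^k$ and that $p$ is fixed, unless stated otherwise. Running times count arithmetic operations, and constants are not optimized. We put
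$$\theta:=p(1-p),\qquad \gamma:=p/8 .$$
The rows in which column $i$ of $A$ is nonzero are called the *rows of $i$*. We repeatedly use the Chernoff bound $\Pr[X\ge2\mu]\le e^{-\mu/3}$ for a sum $X$ of independent $[0,1]$-valued variables with mean at most $\mu$.

## III. Adversarial Setting

As in [1], the main constructions are designed against an adversary who may erase a bounded number of entries in each column.

**Definition 3.** A *$(w,Q)$-matrix* consists of $w$ groups of $Q$ rows, and each column has exactly one nonzero entry in each group. It is *random* if the positions of these entries are independent and uniform. A pattern is *admissible* if it retains at least $4\gamma w$ nonzero entries of every column.

**Proposition 4.** *For a $(w,Q)$-matrix with $w\ge(16/p)\log n$, the pattern $B$ is admissible with probability at least $1-1/n$.*

*Proof.* By the lower-tail Chernoff bound, a column retains fewer than $pw/2$ entries with probability at most $e^{-pw/8}\le n^{-2}$. ∎

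### A. Decoding

We use two basic decoders. The first is defined relative to a class of patterns.

**Minimum tail decoder:** Among all $x'$ such that $(A\circ B')x'=y$ for some $B'$ in the class, output one with the smallest $\sigma(x')$.

The minimum is attained, since it is the minimum of finitely many linear programs. The second decoder is a variant of the usual median estimator, and applies to $(w,Q)$-matrices with entries in $\{0,1\}$.

**Quantile decoder:** Let $h:=\lfloor\gamma w\rfloor+1$. Let $U$ and $V$ be the $h$th largest and the $h$th smallest outcome among the rows of $i$. Output $\tilde x_i:=\max(U,0)+\min(V,0)$.

The *interference* with $i$ in row $r$ is $\sum_{j\ne i}A_{rj}|x_j|$.

**Lemma 5.** *If the pattern is admissible and the interference with $i$ exceeds $\tau$ in at most $\gamma w$ rows of $i$, then $|\tilde x_i-x_i|\le2\tau$.*

*Proof.* All but at most $h-1$ outcomes in the rows of $i$ are within $\tau$ of $0$ or of $x_i$. At least $3\gamma w$ of them, and hence at least $h$, are within $\tau$ of $x_i$. Thus $x_i-\tau\le U\le\max(x_i,0)+\tau$, so $\max(U,0)$ is within $\tau$ of $\max(x_i,0)$. Likewise $\min(V,0)$ is within $\tau$ of $\min(x_i,0)$. ∎

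The next standard lemma turns coordinate estimates into (1).

**Lemma 6.** *If $\hat x$ keeps the $k$ entries of $x+e$ of largest magnitude, then $\|\hat x-x\|_1\le\sigma(x)+2\|e_T\|_1$ for some set $T$ with $|T|\le2k$.*

*Proof.* Let $S$ and $S'$ index the $k$ largest entries of $x$ and of $x+e$. The error equals
$$\|e_{S'}\|_1+\sigma(x)+\|x_{S\setminus S'}\|_1-\|x_{S'\setminus S}\|_1 .$$
By the choice of $S'$, the last difference is at most $\|e_{S\triangle S'}\|_1$. Take $T=S\cup S'$. ∎

## IV. Probabilistic Design

### A. Crowded Rows

A group testing design isolates the large coordinates from each other. To do better, we let about $\lambda$ of them share each row, and use random weights to tell them apart. For $\lambda\ge1$ set
$$w:=\Big\lceil\frac{12k}{\gamma}\Big(1+\frac{\log n}{\lambda}\Big)\Big\rceil,\qquad Q:=\lceil k/\lambda\rceil,\qquad\eta:=e^{-24\lambda/\gamma}.$$
The *crowded matrix* is a random $(w,Q)$-matrix whose nonzero entries are independent and uniform in $[1,2]$. Proposition 4 applies to it, since $k\ge\log n$.

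**Lemma 7.** *With probability $1-o(1)$ the crowded matrix has the following properties.*

*(a) Any two columns share at most $2\lambda w/k$ rows.*

*(b) Let $i\in T\subseteq[n]$ with $|T|\le2k+1$. Let $u,u'\in\mathbb R^T$ satisfy $|u_i|\ge|u_i'|$ and $u_i\ne u_i'$. Then fewer than $\gamma w$ rows $r$ of $i$ admit $b,b'\in\{0,1\}^T$ with $b_i=1$ and*
$$\Big|\sum_{j\in T}A_{rj}(b_ju_j-b_j'u_j')\Big|\le\eta\,|u_i-u_i'|. \tag{2}$$

*Proof.* The number of rows shared by two columns is binomial with mean at most $\lambda w/k$, and $\lambda w/k\ge12\log n$. The Chernoff bound gives (a). Fix positions for which (a) holds.

The vectors in (b) are unbounded, so in place of a net we use a sample compression argument [19]. Suppose (b) fails. After rescaling,
$$u_i-u_i'=1,\qquad u_i\ge1/2. \tag{3}$$
Let $R$ be a set of at least $\gamma w$ offending rows, each with its own choice of $b,b'$. Then (3) and the inequalities (2) for $r\in R$ define a nonempty polyhedron in a space of dimension at most $4k+2$.

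Consider the point of this polyhedron with least Euclidean norm. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, it remains the point of least norm if we keep only (3) and the inequalities for some $R_0\subseteq R$ with $|R_0|\le4k+2\le\gamma w/2$.

Now fix $i,T,R,R_0$ and the choices of $b,b'$. The point is determined by the entries in the rows $R_0$. In a row $r\in R\setminus R_0$, the coefficient of $A_{ri}$ in (2) is $u_i$ or $1$, and so is at least $1/2$. Hence these rows satisfy (2) independently, each with probability at most $4\eta\le e^{-22\lambda/\gamma}$. All of them do so with probability at most $e^{-11\lambda w}$.

There are at most $n^{2k+1}\le e^{\lambda w}$ choices of $(i,T)$ and at most $3^w$ choices of $(R,R_0)$. By (a), the columns in $T$ have at most $5\lambda w$ nonzero entries in the rows of $i$. So there are at most $4^{5\lambda w}$ relevant choices of the vectors $b,b'$. The total is at most $e^{10\lambda w}$, and a union bound proves (b). ∎

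This already settles the case of large $C$.

**Theorem 8.** *If $C\ge k$, then $m^*=O\big(k(1+k/L)(1+(\log n)/L)\big)$.*

*Proof.* Take the crowded matrix with $\lambda:=\gamma(\log C)/25=\Theta(L)$, which has the stated number of rows. Use the minimum tail decoder for admissible patterns. If $B$ is admissible, the output $x'$ has $\sigma(x')\le\sigma(x)=:\sigma$.

Let $T$ index the $k$ largest entries of $x$ together with those of $x'$, and let $i\in T$. Assume $|x_i|\ge|x_i'|$; the other case is symmetric. By Lemma 7(a), the absolute contributions of the coordinates of $x$ and $x'$ outside $T$, summed over the rows of $i$, total at most $8\lambda w\sigma/k$. They therefore exceed $8\lambda\sigma/(\gamma k)$ in at most $\gamma w$ rows.

So in at least $3\gamma w$ rows of $i$ with $B_{ri}=1$, the left side of (2) for $x_T$ and $x'_T$ is at most $8\lambda\sigma/(\gamma k)$. Lemma 7(b) gives $|x_i-x_i'|\le8\lambda\sigma/(\gamma\eta k)$. Hence
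$$\|x-x'\|_1\le\Big(2+\frac{16\lambda}{\gamma\eta}\Big)\sigma\le e^{25\lambda/\gamma}\sigma=C\sigma.\qquad∎$$

### B. Accurate and Efficient Decoding

To reach $C$ close to $1$, we add a much smaller matrix that estimates all but about $\sqrt k$ coordinates accurately. Fix $\varepsilon\in(0,1)$, and set
$$s:=\lceil\sqrt k\rceil,\qquad\beta:=\varepsilon\gamma/5,\qquad w':=\Big\lceil\frac{18k\log n}{\beta s}\Big\rceil,\qquad Q':=\lceil2k/\beta\rceil .$$
The *auxiliary matrix* is a random $(w',Q')$-matrix with entries in $\{0,1\}$. It has $O(k^{3/2}\log n)$ rows, and Proposition 4 applies to it.

**Lemma 9.** *With probability $1-o(1)$, the auxiliary matrix has the following property. For every $x$ and every admissible pattern, the quantile decoder satisfies $|\tilde x_i-x_i|\le2\varepsilon\sigma(x)/k$ outside a set of fewer than $s$ coordinates.*

*Proof.* For a set $I$ of $s$ columns, let $\Gamma(I)$ be the union of their rows. Let $J$ be a set of at most $k$ other columns. Consider the deficiency $sw'-|\Gamma(I)|$, and the number of nonzero entries that the columns in $J$ have in $\Gamma(I)$.

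Exposing the columns one at a time shows that each quantity is dominated by a binomial variable with mean at most $kw's/Q'\le\beta sw'/2$. Each therefore exceeds $\beta sw'$ with probability at most $e^{-\beta sw'/6}\le n^{-3k}$. By a union bound, we may assume that both are at most $\beta sw'$ for all $I$ and $J$.

Put $\tau:=\varepsilon\sigma(x)/k$. For a given $I$, we count the pairs $(i,r)$ such that $i\in I$, $r$ is a row of $i$, and the interference exceeds $\tau$. At most $2\beta sw'$ pairs lie in rows shared by two members of $I$. The remaining pairs lie in distinct rows.

Sort the coordinates outside $I$ by decreasing magnitude, and cut them into blocks $J_0,J_1,\dots$ of size $k$. At most $2\beta sw'$ rows of $\Gamma(I)$ meet $J_0\cup J_1$. The other blocks contribute to $\Gamma(I)$ a total of at most
$$\beta sw'\sum_{l\ge2}\|x_{J_l}\|_\infty\le\beta sw'\sum_{l\ge1}\|x_{J_l}\|_1/k\le\beta sw'\sigma(x)/k .$$
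They thus contribute more than $\tau$ to at most $\beta sw'/\varepsilon$ rows.

Altogether there are at most $5\beta sw'/\varepsilon=\gamma sw'$ pairs. So every set $I$ of $s$ coordinates contains one to which Lemma 5 applies. ∎

Now stack the auxiliary matrix and the crowded matrix with $\lambda:=\gamma(\log k)/200$. Put $\Lambda:=12\lambda/\gamma$, so that $1/\eta=k^{0.12}$ and $2^\Lambda\le k^{0.06}$. In the rest of this subsection, $A$, $B$ and $y$ refer to the crowded part.

**List decoder:**

1. Compute $\tilde x$ from the auxiliary part. Let $H$ index its $2k$ entries of largest magnitude, and let $u$ equal $\tilde x$ on $H$ and zero elsewhere.

2. For each $i$, and each row $r$ of $i$ that meets at most $\Lambda$ columns of $H\setminus\{i\}$, form the list
$$\mathcal L_r:=\Big\{y_r-\sum_{j\in H\setminus\{i\}}b_jA_{rj}u_j\ :\ b_j\in\{0,1\}\Big\}.$$
The other rows get empty lists. Call a pair $(v,\rho)$ *feasible* if:
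   - (F1) in at least $3\gamma w$ rows of $i$, the list has an element within $\rho$ of $A_{ri}v$;
   - (F2) in all but at most $\gamma w$ rows of $i$, the list has an element within $\rho$ of $A_{ri}v$ or of $0$.

   Let $v_i$ be the first component of a feasible pair with least $\rho$.

3. Replace $\tilde x_i$ by $v_i$ on the $s$ coordinates where $|\tilde x_i-v_i|$ is largest. Output the $k$ entries of largest magnitude.

**Theorem 10.** *The stacked matrix has $O(k^2\log n/\log^2k)$ rows, and the list decoder runs in polynomial time. With probability $1-o(1)$ over the matrix, (1) holds with $C=1+9\varepsilon$ for all signals and all patterns that are admissible on both parts.*

*Proof.* The number of rows follows from the parameters. The feasible pairs form a finite union of convex polygonal regions bounded by the lines $\rho=\pm(A_{ri}v-z)$ and $\rho=|z|$, for $z\in\mathcal L_r$. The least $\rho$ is attained where two of these $O(w2^\Lambda)$ lines cross, so it can be found in polynomial time.

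Assume the conclusions of Lemmas 7 and 9. Write $\sigma=\sigma(x)$ and $\tau=\varepsilon\sigma/k$. Let $F$ be the exceptional set of Lemma 9, and let $S$ index the $k$ largest entries of $x$.

*Step 1.* The set $H\setminus(S\cup F)$ has at least $k/2$ elements, so one of them has $|x_j|\le2\sigma/k$. By the choice of $H$, every $j\notin H\cup F$ then has $|x_j|\le2\sigma/k+4\tau\le6\sigma/k$. Summing separately over $H$, over $S\setminus H$ and over the rest gives
$$\sum_{j\notin F}|x_j-u_j|\le4\sigma+6\sigma+\sigma=11\sigma. \tag{4}$$

*Step 2.* Fix $i$ and put $\tau_1:=132\lambda\sigma/(\gamma k)$. Call a row $r$ of $i$ *clean* if it meets no column of $F\setminus\{i\}$, meets at most $\Lambda$ columns of $H\setminus\{i\}$, and satisfies
$$\sum_{j\notin F\cup\{i\}}A_{rj}|x_j-u_j|\le\tau_1 .$$
By Lemma 7(a), (4) and Markov's inequality, each of the three conditions fails in at most $\gamma w/3$ rows. In a clean row, the list element given by the true pattern is within $\tau_1$ of $B_{ri}A_{ri}x_i$. Thus $(x_i,\tau_1)$ is feasible, and the chosen pair has $\rho\le\tau_1$.

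If $|v_i|\ge|x_i|$, consider the clean rows that satisfy the condition in (F1). Otherwise, consider the clean rows with $B_{ri}=1$ that satisfy the condition in (F2). In either case there are at least $2\gamma w$ such rows.

Take $T=H\cup\{i\}$ and the two vectors obtained from $u$ by setting coordinate $i$ to $v_i$ and to $x_i$. In each of these rows the left side of (2) is at most $2\tau_1$, and the vector whose $i$th entry has larger magnitude has $b_i=1$. Lemma 7(b) gives
$$|v_i-x_i|\le2\tau_1/\eta\le k^{-4/5}\sigma=:\tau_2 .$$

*Step 3.* Since $|F|<s$, some replaced coordinate lies outside $F$. Hence every coordinate that is not replaced has $|\tilde x_i-v_i|\le2\tau+\tau_2$. After the replacement, the error is at most $4\tau_2$ everywhere, and at most $2\tau$ outside a set of size $2s$. By Lemma 6,
$$\|\hat x-x\|_1\le\sigma+8k\tau+16s\tau_2\le(1+9\varepsilon)\sigma.\qquad∎$$

For $C<k$ we have $L=\Theta(\log k)$. So Proposition 4 and Theorems 8 and 10 prove the upper bound in Theorem 2.

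### C. Rare Erasures

In this subsection $p$ may depend on $k$ and $n$.

**Theorem 11.** *There is an absolute constant $C_0$ such that, for $C\ge C_0$ and $1/2\le p\le1$, we have $m^*=O\big((k+(1-p)k^2)\log n\big)$ with an absolute implied constant.*

*Proof.* Here let $\beta:=1/100$. If $1-p\ge\beta/2$, use Theorem 10 with $\gamma=1/16$. Otherwise take a random $(w,Q)$-matrix whose nonzero entries are independent and uniform in $[-1,1]$, where
$$w=\lceil Kk\log n\rceil,\qquad Q=1+\lfloor2(1-p)k/\beta\rfloor,$$
and $K$ is a large constant. For a vector $d$, let $\nu_r(d)$ be the $\ell_2$ norm of its restriction to the columns that meet row $r$. Put $\varphi_r(d):=\max\{0,\ \nu_r(d)-|(Ad)_r|/\beta\}$. We claim that, with probability $1-o(1)$ over $A$ and $B$:

1. every column has at most $\beta w$ erased nonzero entries, and at most $\beta w/k$ of them lie in the rows of any other given column;
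2. $\|Mz\|_2\le4\sqrt w\,\|z\|_2$ for all $k$-sparse $z$;
3. $\|\varphi(d)\|_2\le\sqrt w\,\|d\|_2/4$ for all $4k$-sparse $d$.

Property 1 follows from the Chernoff bound.

For property 2, fix a unit vector $z$ and condition on the positions and on $B$. Each $X=(Mz)_r/\nu_r(z)$ is subgaussian with variance proxy $1$, so $\mathbb Ee^{X^2/4}\le\sqrt2$. The numbers $\nu_r(z)^2$ sum to $1$ in each group, so convexity gives $\mathbb E\exp(\|Mz\|_2^2/4)\le2^{w/2}$. Thus $\|Mz\|_2\le2\sqrt w$ except with probability $e^{-w/2}$. Taking a $\frac12$-net on each support, with at most $(5n)^k$ points in all, proves the property.

For property 3, fix a unit vector $d$. By Ball's cube slicing theorem [22], a linear combination of independent uniform $[-1,1]$ variables with a unit coefficient vector has density at most $1/\sqrt2$. So each group contributes to $\|\varphi(d)\|_2^2$ a number in $[0,1]$ with mean at most $\sqrt2\beta$. By Hoeffding's inequality, $\|\varphi(d)\|_2\le\sqrt w/5$ except with probability $e^{-\Omega(w)}$. On a fixed support, $\varphi$ is Lipschitz with constant $(1+2\sqrt k/\beta)\sqrt w$, so nets with $n^{O(k)}$ points in all suffice.

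Fix an $A$ with property 3 for which properties 1 and 2 hold with probability $1-o(1)$. Use the minimum tail decoder for the patterns with these two properties. Suppose $Mx=M'x'$ for two such patterns, with $\sigma(x')\le\sigma(x)=\sigma$. Let $T$ index the $2k$ largest entries of $x$ together with those of $x'$, and put $d=(x-x')_T$.

Let $R$ be the set of rows in which neither pattern erases a nonzero entry of a column in $T$. By property 1, each $i\in T$ has at most $10\beta w$ rows outside $R$. Hence $\sum_{r\in R}\nu_r(d)^2\ge0.9w\|d\|_2^2$, and property 3 gives
$$\|(Ad)_R\|_2\ge\beta\sqrt w\,\|d\|_2/2 .$$

On $R$ we have $Ad=M'x'_{T^c}-Mx_{T^c}$. Both $x_{T^c}$ and $x'_{T^c}$ have $\ell_1$ norm at most $\sigma$ and entries of magnitude at most $\sigma/k$. When either is cut into sorted blocks of size $k$, the $\ell_2$ norms of the blocks sum to at most $2\sigma/\sqrt k$. Property 2 therefore gives $\|(Ad)_R\|_2\le16\sigma\sqrt{w/k}$. It follows that
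$$\|x-x'\|_1\le2\sqrt k\|d\|_2+2\sigma\le(64/\beta+2)\sigma.\qquad∎$$

## V. Explicit Design

The explicit design of [1] is the Kautz–Singleton matrix [18]. Group testing matrices have long been used for compressed sensing without erasures [16], [17]. With the quantile decoder they also handle our problem.

**Theorem 12.** *For fixed $\varepsilon\in(0,1)$, a Kautz–Singleton matrix with $O(k^2\log^2n/\log^2k)$ rows achieves (1) with $C=1+8\varepsilon$ for all signals and all admissible patterns. Decoding takes time $O(mn)$.*

*Proof.* Put $a:=\log n/\log k$, and take a prime $q$ between $2ka/(\varepsilon\gamma)$ and twice this number. Assign to the columns distinct polynomials $f$ over $\mathbb F_q$ of degree less than $\lceil a\rceil$. Put ones in the rows $(z,f(z))$ for $z\in\mathbb F_q$. This is a $(q,q)$-matrix in which two columns share at most $a$ rows.

Fix $i$. At most $ka$ rows of $i$ meet another column among the $k$ largest coordinates of $x$. The remaining coordinates contribute more than $\varepsilon\sigma(x)/k$ to at most $ka/\varepsilon$ rows of $i$. Together these are at most $\gamma q$ rows, so Lemmas 5 and 6 apply. ∎

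## VI. Lower Bounds

We now consider an arbitrary real matrix and hide one coordinate $i$. In a row where many other coordinates have weights at least as large as that of $i$, their erasures mask it. If $m$ is small, few rows remain, and these can be imitated as in Example 1.

### A. Rescaling and Masking

The entries of $A$ may lie on very different scales, and row operations are unavailable because erasures act entrywise. So we first find the right scale for each row. For a set $E$ of columns and $v\in\mathbb R^m$, let
$$\|v\|_E:=\min\{\|z\|_1:\ \operatorname{supp}(z)\subseteq E,\ Mz=v\}\in[0,\infty].$$
A column $j\notin E$ is *ordinary* if $\|A_{rj}e_r\|_E\le2m$ for every row $r$, where $e_r$ is the $r$th unit vector. This depends on $B$ only through its columns $B_E$. The next proof uses an exchange argument like that of Clarkson's sampling lemma [20].

**Lemma 13.** *If $E$ is a uniformly random set of $h=\lfloor n/2\rfloor$ columns, then the expected number of columns outside $E$ that are not ordinary is at most $m/\theta$.*

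*Proof.* Among any $h+1$ columns of $M$, choose a basis of their span with maximal volume. By Cramer's rule, each of the others is a combination of at most $m$ basis columns with coefficients in $[-1,1]$. So, by symmetry, a random $j\notin E$ has $\|M_j\|_E>m$ with probability at most $m/(h+1)$.

Now condition on $E$, $B_E$ and $j$, and suppose that $\|A_{rj}e_r\|_E>2m$. Whatever the other entries of column $j$ of $B$ are, the triangle inequality shows that one of the two values of $B_{rj}$ gives $\|M_j\|_E>m$. That value has probability at least $\theta$. Hence $j$ fails to be ordinary with probability at most $m/(\theta(h+1))$. Finally, $n-h\le h+1$. ∎

Given $E$ and $B_E$, all ordinary columns vanish on the rows with $\|e_r\|_E=\infty$. Call the other rows *live*. For the analysis, we rescale each live row so that $\|e_r\|_E=2m$. Then
$$|A_{rj}|\le1\ \text{ for ordinary }j,\qquad\|v\|_E\le2m\|v\|_1\ \text{ for $v$ supported on live rows.} \tag{5}$$

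The next lemma is a real-valued analogue of the fact that random subset sums are nearly uniform [21]. We write $d_{\rm TV}$ for total variation distance.

**Lemma 14.** *Let $0<\delta\le1/4$ and $13\log(1/\delta)/\theta\le\ell\le1/\delta$. Let $|b|\le|a_j|\le1$ for $j=1,\dots,\ell$. For fixed $\xi\in\mathbb R^\ell$, put*
$$Y:=\sum_{j=1}^\ell a_j\xi_jB_j+\delta g,$$
*where the $B_j$ are Bernoulli$(p)$, $g$ is standard normal, and all are independent. If the $\xi_j$ are drawn independently from $N(0,\delta^{-12})$, then $\mathbb E_\xi\,d_{\rm TV}(Y,Y+b)\le\delta$.*

*Proof.* If $|b|\le\delta^2$, the term $\delta g$ alone gives the bound. So assume $|a_j|>\delta^2$ for all $j$. Let $\Delta$ be the difference of the densities of $Y$ and $Y+b$. For real $\omega$,
$$\mathbb E_\xi\big|1-p+pe^{\mathrm i\omega a_j\xi_j}\big|^2=1-2\theta\big(1-e^{-\omega^2a_j^2\delta^{-12}/2}\big).$$
This is at most $1-\theta$ when $|\omega|\ge2\delta^4$. Since $(1-\theta)^\ell\le\delta^{13}$ and $|1-e^{\mathrm i\omega b}|\le\min(2,|\omega|)$, Plancherel's identity gives
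$$\mathbb E\|\Delta\|_2^2\le\frac1{2\pi}\int_{|\omega|\le2\delta^4}\omega^2\,d\omega+\frac{4\delta^{13}}{2\pi}\int_{\mathbb R}e^{-\delta^2\omega^2}d\omega\le2\delta^{12}.$$
By the Cauchy–Schwarz inequality, the interval $[-\delta^{-8},\delta^{-8}]$ contributes at most $2\delta^2$ to $\mathbb E\|\Delta\|_1$. Averaged over $\xi$, both $Y$ and $Y+b$ have second moment at most $2\delta^{-13}$, so the rest of the line contributes at most $4\delta^3$. Hence the expected distance is at most $\delta^2+2\delta^3\le\delta$. ∎

For the rest of this section, set
$$\delta:=\frac1{Ck^7},\qquad\ell:=\Big\lceil\frac{13\log(1/\delta)}{\theta}\Big\rceil\le\frac{92L}\theta .$$
Given a column $i$ and a set $S$ of other columns, call row $r$ *thin* if fewer than $\ell$ columns $j\in S$ have $|A_{rj}|\ge|A_{ri}|$. Suppose $|S|=\lfloor k/2\rfloor$ and that $(i,S)$ is drawn uniformly from some pool of columns. In a thin row, $i$ is among the $\ell$ members of $S\cup\{i\}$ of largest weight. By symmetry,
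$$\Pr[r\text{ is thin}]\le\min(1,2\ell/k). \tag{6}$$

### B. Recovery of All Signals

In the next theorem $p$ may depend on $k$ and $n$.

**Theorem 15.** *There is an absolute constant $c>0$ such that, if $\theta\ge1/k$ and $C\ge1$, then*
$$m^*\ge c\,k\Big(1+\frac{\theta k}L\Big)\Big(1+\frac{\log n}L\Big).$$

*Proof.* Take $c=10^{-7}$, and suppose that a scheme with fewer rows exists. Then $m/\theta\le k^2\log n$, which is at most both $k^3$ and $n^{2/3}\log n$. We construct two dependent patterns $B$ and $B'$, each with the correct distribution, under which two signals with incompatible estimates have the same outcome.

Draw $E$ and $B_E$, and rescale as in (5). By Lemma 13, with probability $1-o(1)$ there are at least $n/3$ ordinary columns. If there are fewer, put $B'=B$ and stop.

*Reserving columns.* This step is modelled on the counting of private subsets in cover-free families [7]. Put
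$$t:=1+\Big\lfloor\frac{\log n}{44L}\Big\rfloor,\qquad N:=\lceil2\theta^{-t}\log k\rceil .$$
Let $R$ be a set of at most $t$ rows, and let $j$ be an ordinary column whose restriction $A_{R,j}$ is nonzero. The *profile* of $j$ on $R$ consists of $R$ and the vector $A_{R,j}/\|A_{R,j}\|_\infty$ with its entries rounded down to multiples of $\delta$. One entry is $\pm1$ before rounding, so there are at most $2m(3m/\delta)^{t-1}$ profiles.

Go through the profiles in turn. For each, reserve $N$ ordinary columns that have this profile and are not yet reserved, or all such columns if there are fewer. Since $3m/(\theta\delta)\le e^{11L}$, the number of reserved columns is at most
$$6\,\frac m\theta\,(\log k)\Big(\frac{3m}{\theta\delta}\Big)^{t-1}\le6n^{11/12}\log^2n=o(n).$$

Draw $i$ and a set $S$ of $\lfloor k/2\rfloor$ other columns uniformly from the unreserved ordinary columns. Because $i$ was never reserved, every profile of $i$ received a full set of $N$ columns. Also draw independent values $\xi_j\sim N(0,\delta^{-12})$ for $j\in S$.

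*The coupling.* Let $B'$ agree with $B$, with two exceptions.

1. For a column reserved for a profile on $R$, the entries in the rows $R$ are drawn again independently.
2. In each row $r$ that is not thin and has $A_{ri}B_{ri}\ne0$, fix $\ell$ columns $S_r\subseteq S$ with $|A_{rj}|\ge|A_{ri}|$. Couple $(B_{r,S_r},g_r)$ and $(B'_{r,S_r},g'_r)$, each distributed as in Lemma 14, so as to maximize the probability that
$$\sum_{j\in S_r}A_{rj}\xi_jB_{rj}+\delta g_r+A_{ri}=\sum_{j\in S_r}A_{rj}\xi_jB'_{rj}+\delta g'_r. \tag{7}$$
These couplings are independent in different rows.

Given $E,B_E,i,S,\xi$ and column $i$ of $B$, the remaining entries of $B'$ are independent Bernoulli$(p)$ variables. So $B'$ has the same distribution as $B$.

If any row is not thin, then $\ell\le k\le1/\delta$ and Lemma 14 applies. Hence all the equations (7) hold with probability at least $1-m\delta=1-o(1)$. By Markov's inequality, $\sum_r|g_r-g_r'|\le200m$ with probability at least $0.99$.

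*Imitating the thin rows.* By (6), the expected number of thin rows is at most
$$\frac{185m}{1+\theta k/L}\le185ck\Big(1+\frac{\log n}L\Big)\le185\cdot45\,ckt .$$
So with probability at least $0.99$ there are at most $kt/4$ of them. Split the thin rows with $A_{ri}B_{ri}\ne0$ into at most $\lceil k/4\rceil$ blocks of size at most $t$.

For a block $R$, consider the $N$ columns reserved for the profile of $i$ on $R$. Independently, each has $B_{R,j}=\mathbf 0$ and $B'_{R,j}=\mathbf 1$ with probability at least $\theta^t$. Thus, except with probability $k(1-\theta^t)^N\le1/k$, every block has such a column $j(R)$. Put
$$\xi_{j(R)}:=\|A_{R,i}\|_\infty/\|A_{R,j(R)}\|_\infty .$$
The profiles agree and $\|A_{R,i}\|_\infty\le1$, so
$$|A_{ri}-\xi_{j(R)}A_{r,j(R)}|\le\delta\qquad(r\in R). \tag{8}$$

*The collision.* Both patterns are good with probability at least $1/3$. So there is an outcome in which they are both good and all the events above hold. Fix it, extend $\xi$ by zeros to a vector in $\mathbb R^n$, and let $x:=\xi+e_i$. This signal is $k$-sparse.

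Write $M'=A\circ B'$ and $v:=Mx-M'\xi$. In a row with $A_{ri}B_{ri}=0$, the patterns agree on the support of $\xi$, so $v_r=0$. The other rows are live. In those that are not thin, $v_r=\delta(g_r'-g_r)$ by (7). In the thin ones, $|v_r|\le\delta$ by (8). Hence $\|v\|_1\le201m\delta$.

By (5), and since $B'_E=B_E$, there is a vector $z$ supported on $E$ with $M'z=v$ and
$$\|z\|_1\le402m^2\delta<1/C .$$
Put $x':=\xi+z$. Then $M'x'=Mx$, $x'_i=0$ and $C\sigma(x')<1$.

Since $B$ is good, the decoder returns $x$ on this outcome. Since $B'$ is good, $\|x-x'\|_1<1$. This contradicts $x_i-x'_i=1$. ∎

This completes the proof of Theorem 2.

It also shows that Theorem 11 is tight up to a factor $O(\log^2k)$ for constant $C$. When $\theta\ge1/k$, this follows from Theorem 15. When $\theta<1/k$, apply to any one good sampling matrix the classical result that (1) for all $x$, with constant $C$, needs $\Omega(k\log(n/k))$ rows [5].

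### C. Recovery of One Signal at a Time

The signals above were chosen after the patterns. The quadratic cost remains when they must be chosen first.

**Theorem 16.** *Let $C\ge1$. Suppose that a fixed contact matrix and decoder satisfy (1) with probability at least $2/3$ for each $x$. Then $m=\Omega(k^2/L^2)$.*

*Proof.* By discarding columns, assume $n=k^3$. Suppose $1\le m\le ck^2/L^2$ for a small $c=c(p)$, so that $\ell\le k$. Fix a set $E$ for which the bound of Lemma 13 holds on average over $B_E$. Let $J$ consist of the columns outside $E$ that are ordinary with probability at least $1-1/(100k)$. Then $|J|\ge n/2-100km/\theta\ge n/3$.

Draw $(i,S)$ from $J$ as in (6). With positive probability there are at most $200m\ell/k$ thin rows, and in no row is $i$ among the $\ell$ columns of $J$ of largest weight, with ties broken in a fixed way. Fix such a pair. For each thin row, add its $\ell$ columns of largest weight in $J$ to $S$. This adds at most $200m\ell^2/k\le k/4$ columns and leaves no thin row.

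Let $\xi$ have independent $N(0,\delta^{-12})$ entries on $S$, and let $z$ have independent $N(0,k^6\delta^2)$ entries on $E$. Consider $x'=\xi+z$ and $x=x'+e_i$. Both have $\sigma$ at most $\|z\|_1$, and $\mathbb E\|z\|_1\le1/(Ck)$. So the event $\hat x_i>1/2$ has probability at least $2/3-o(1)$ for $x$, and at most $1/3+o(1)$ for $x'$.

With probability at least $0.99$, all columns of $S\cup\{i\}$ are ordinary. Condition on such a $B_E$. By (5), there is a matrix $Z$ whose columns $Z_r$, one for each live row, are supported on $E$ and satisfy $MZ_r=e_r$ and $\|Z_r\|_1\le2m$. Its operator norm is at most $2m^{3/2}\le k^3$. Hence $z$ is distributed as $\delta Zg+z'$, where $g$ is standard normal and $z'$ is an independent Gaussian vector.

Given $z'$, each live row thus contains an independent term $\delta g_r$. Applying Lemma 14 row by row shows that the two outcome distributions are within $m\delta$ of each other. Without the conditioning they are within $0.01+m\delta$, a contradiction. ∎

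*Remark:* It matters here that the matrix is fixed. If a random $(O(\log n),O(k))$-matrix with entries in $\{0,1\}$ is drawn independently of $x$, then Markov's inequality and the Chernoff bound verify the hypothesis of Lemma 5 for all $i$, with $\tau=\varepsilon\sigma(x)/k$. In that setting $O(k\log n)$ rows suffice.

## VII. Boolean Signals and General Assays

The preceding proofs use entries of very different sizes. We now return to the boolean signals of [1], and ask whether a more informative assay can avoid the quadratic cost.

In a *$b$-bit pooled assay*, row $r$ has its entries in an arbitrary commutative monoid, written additively. The outcome for the infected set $S$ is
$$y_r(S):=\sum_{j\in S:\ B_{rj}=1}A_{rj}.$$
We require that it take at most $2^b$ values over all patterns and all $|S|\le k$, where $b\ge1$. Examples are boolean tests, counts, maxima, and linear measurements over finite fields or with bounded integer weights. A pattern is now *good* if the decoder recovers every $S$ with $|S|\le k$ under it.

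Put $\ell:=\lceil8b/\theta\rceil$. A set $U$ of $\ell$ columns other than $i$ *masks* $i$ in row $r$ if
$$d_{\rm TV}\big(y_r(U),\ y_r(U)+A_{ri}\big)\le1/2 .$$

**Lemma 17.** *Let $n=k^5$, $m\le k^2/2$ and $\ell<k$. There are a column $i$ and sets $N_1,\dots,N_m\subseteq[n]\setminus\{i\}$ such that $|N_r|\ge k^3$, $\sum_rn/|N_r|=O(m\log k)$, and a random $\ell$-subset of $N_r$ masks $i$ in row $r$ with probability at least $1/2$.*

*Proof.* Fix a row $r$ and a set $V$ of $\ell+1$ columns. By independence, the mutual informations satisfy $\sum_{i\in V}I(B_{ri};y_r(V))\le b$. If $V\setminus\{i\}$ does not mask $i$, Pinsker's inequality gives $I(B_{ri};y_r(V))\ge\theta/2$. So this happens for at most a quarter of the $i\in V$.

By averaging, in any set $N$ of more than $\ell$ columns, at least half of the $i\in N$ are masked by a random $\ell$-subset of $N\setminus\{i\}$ with probability at least $1/2$.

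Starting from $N=[n]$, remove all such $i$, and record $N_r(i):=N\setminus\{i\}$ for them. Repeat until at most $k^3$ columns remain. There are at most $\log_2n$ rounds, and each contributes at most $2$ to $\sum_i1/|N_r(i)|$. At least $n-mk^3\ge n/2$ columns are removed in all rows. One of them has $\sum_rn/|N_r(i)|\le4m\log_2n$. ∎

Many masking sets together can imitate $i$ almost perfectly, while each is disturbed only slightly.

**Lemma 18.** *Suppose that $i\notin S$ and that $S$ contains disjoint sets $U_1,\dots,U_d$ masking $i$ in row $r$. There is a probability density $f$ with respect to the law of row $r$ of $B$, depending only on the columns in these sets, with the following properties.*

*(a) The law of $y_r(S)$ under $f$ is within total variation distance $(3/4)^d$ of the original law of $y_r(S\cup\{i\})$.*

*(b) If a set $V$ of columns meets $t$ of the sets $U_h$, then $\operatorname{Var}\,\mathbb E[f\mid B_{r,V}]=O(t/d^2)$.*

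*Proof.* By masking, there is a measure $\kappa$ of mass $1/2$ such that both $\kappa$ and its image under addition of $A_{ri}$ are dominated by the law of $y_r(U_h)$. Their average is then dominated as well. So, on an extended probability space, we can write
$$y_r(U_h)=W_h+\mathbf 1[\zeta_h=1]\,A_{ri}.$$
Here $\zeta_h$ equals $0$, $1$ or $*$ with probabilities $\frac14,\frac14,\frac12$, and $W_h$ has law $2\kappa$ given either $\zeta_h=0$ or $\zeta_h=1$. Do this independently for each $h$.

Let $X_0$ and $X_1$ count the zeros and ones among the $\zeta_h$, and put
$$G:=1-p+p\Big(\frac{X_1}{X_0+1}+\mathbf 1[X_0=0]\Big).$$
Given the $W_h$ and the positions of the stars, $X_1$ is binomial with $X_0+X_1$ fair trials. By the ratio of consecutive binomial coefficients, $G$ has conditional mean $1$, and reweighting by $G$ turns the law of $X_1$ into that of $\min(X_1+B_{ri},\,X_0+X_1)$. The minimum matters only when $X_0=0$, which has probability $(3/4)^d$. So $f:=\mathbb E[G\mid B]$ satisfies (a).

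When $X_0\ge d/8$, we have $|G-1|\le8|X_1-X_0-1|/d$. The complementary event has probability at most $e^{-d/32}$, and always $G\le d+2$. Hence $\operatorname{Var}G=O(1/d)$.

Finally, $G$ is a symmetric function of $d$ independent, identically distributed variables. Conditioning on $t$ of them keeps a fraction $\binom tj/\binom dj\le t/d$ of the variance at each level $j\ge1$ of its Hoeffding decomposition. Jensen's inequality now gives (b). ∎

**Theorem 19.** *Fix $p\in(0,1)$ and let $n\ge k^5$. If a $b$-bit pooled assay has a good pattern with probability at least $2/3$, then*
$$m=\Omega\big(k^2/(b^2\log^3k)\big).$$

*Proof.* By discarding columns, assume $n=k^5$. Suppose $1\le m\le ck^2/(b^2\log^3k)$ for a small $c=c(p)$. Then Lemma 17 applies and gives $i$ and the sets $N_r$. We plant in the pattern a random set that imitates $i$, and show that this barely changes the distribution of the pattern.

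Let $D_0:=\lceil K\log k\rceil$ for a large absolute constant $K$, and set
$$D_r:=\max\Big\{D_0,\Big\lfloor\frac{k|N_r|}{8\ell n}\Big\rfloor\Big\},\qquad q_r:=\frac{2\ell D_r}{|N_r|},$$
$$\pi_j:=\frac k{4n}+\sum_{r:\ j\in N_r}q_r\big(\mathbf 1[D_r=D_0]+D_r^{-2}\big)\qquad(j\ne i).$$
Then $\pi_j\ge q_r$ whenever $j\in N_r$. Summed over $j$, the second term of $\pi_j$ is at most
$$2\ell(D_0^2+1)\sum_rD_r^{-1}=O(\ell^2m\log^3k/k)\le k/4 .$$
Since $|N_r|\ge k^3$, it follows that $\sum_j\pi_j\le k/2$, that $\pi_j\le k^{-2}$, and that $\sum_j\pi_j^2\le1/k$.

Let $S$ be a Poisson process on the columns with intensities $\pi_j$. Offer each of its points $j\in N_r$ to row $r$ independently with probability $q_r/\pi_j$. Row $r$ receives a Poisson number, with mean $2\ell D_r$, of independent uniform elements of $N_r$. Order them at random, and cut the first $\ell D_r$ into $D_r$ groups of size $\ell$.

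With probability $1-o(1)$, the following all hold.

1. $S$ has fewer than $k$ points, and they are distinct.
2. Each row $r$ receives enough points, and at least $D_r/4$ of its groups mask $i$.
3. For each $j\in S$, the sum of $D_r^{-2}$ over the rows to which $j$ is offered is at most $2$.

The first follows from the bounds on $\pi$. For the second, the groups mask $i$ independently with probability at least $1/2-o(1)$, so a row fails with probability $e^{-\Omega(D_0)}\le k^{-3}$. For the third, the sum has mean at most $1$ and independent terms of size at most $D_0^{-2}$, so it exceeds $2$ with probability at most $e^{-D_0^2/3}$.

Condition on these events. Let $f_r$ be the density of Lemma 18 for $\lceil D_r/4\rceil$ masking groups of row $r$. Let $P$ be the original law of the pattern, and let $P'$ have density $\mathbb E\prod_rf_r$ with respect to $P$, averaged over the choice of $S$ and the groups.

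Take two independent copies $(S,f_r)$ and $(S',f'_r)$, and put $V=S\cap S'$. Given $B_{r,V}$, the functions $f_r$ and $f'_r$ are independent under $P$. Therefore
$$\operatorname{Cov}(f_r,f_r')\le\tfrac12\operatorname{Var}\mathbb E[f_r\mid B_{r,V}]+\tfrac12\operatorname{Var}\mathbb E[f'_r\mid B_{r,V}].$$
By Lemma 18(b) and property 3, these covariances sum to at most $K'|V|$ for an absolute constant $K'$. Before conditioning, the events $j\in V$ are independent, with probabilities at most $\pi_j^2$. Hence
$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2=\mathbb E\prod_r\big(1+\operatorname{Cov}(f_r,f'_r)\big)\le\mathbb Ee^{K'|V|}\le(1+o(1))\exp\Big(e^{K'}\sum_j\pi_j^2\Big)=1+o(1).$$
So $d_{\rm TV}(P,P')=o(1)$, and the planted pattern is good with probability at least $2/3-o(1)$.

Thus, when $S$ is measured with the planted pattern, the output omits $i$ with probability at least $2/3-o(1)$. When $S\cup\{i\}$ is measured with an independent pattern of law $P$, the output contains $i$ with probability at least $2/3$. By Lemma 18(a), the two outcome distributions are within $m(3/4)^{D_0/4}=o(1)$ of each other, a contradiction. ∎

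For $k^5\le n\le k^{O(1)}$, the boolean design of [1] is therefore optimal up to polylogarithmic factors among all pooled assays with polylogarithmic $b$. In particular, the $O(k\log n)$ counts that suffice for a single signal in [12], [13] cannot serve all signals at once.
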